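# Semiparametric Efficiency for Similarity and Alignability Inference under an Unknown Latent Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy high-dimensional datasets are commonly compared through their leading sample eigenvalues. We determine how much information such a dataset contains about its latent geometry, and how much of it these eigenvalues lose. The signal has an arbitrary unknown distribution with compact support in a subspace of fixed dimension. The noise is white Gaussian, and the dimension is proportional to the sample size, so the subspace cannot be estimated consistently. We prove local asymptotic normality and obtain a closed-form efficiency bound for every smooth rotation-invariant function of the latent moments. A single estimator, based on repeated sample splitting, attains the bound without knowing the latent distribution. For every manifold distribution with distinct supercritical spikes, and all but countably many aspect ratios, eigenvalue-based estimation of the principal variances is strictly inefficient in every direction. We give the loss exactly and construct an alignability test with strictly larger noncentrality.

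**Keywords:** Data integration; Empirical Bayes; High-dimensional statistics; Local asymptotic normality.

## 1 Introduction

Many high-dimensional datasets are modeled as a low-dimensional manifold observed through an unknown embedding and corrupted by noise. Single-cell expression data are a standard example. Before two such datasets are integrated, one wants to know whether their latent structures agree up to rotation and scale.

Ma et al. (2024) and Chen and Ma (2025) address this question with spectral methods. The latter compare the normalized principal variances of the two signal distributions, a comparison they call the nMSD. They estimate these variances from outlier eigenvalues and derive a Wald test. Their stated motivation is that manifold structure should increase power. Their estimator, however, sees the data only through the sample covariance matrix. This leaves a basic question open: what is the best possible precision, and can it be reached when nothing is known about the manifold?

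Three lines of work come close.

The first is likelihood theory for eigenvalues. Dharmawansa, Johnstone and Onatski (2014) prove local asymptotic normality (LAN) for the spectrum of an F-ratio with one supercritical spike, and find that the largest eigenvalue is optimal there. That experiment excludes the non-Gaussian information in the data.

The second treats general latent distributions at first order. Miolane (2017) and Reeves (2020) compute the mutual information and the Bayes error for recovering the signal. Montanari and Venkataramanan (2021) analyze Bayes message passing, and Zhong, Su and Fan (2022) adapt it to an unknown prior. Mendes et al. (2026) show that dependence between factors can reveal directions that PCA misses. None of these results describes the likelihood at the $N^{-1/2}$ scale on which tests and confidence intervals depend.

The third is efficient empirical Bayes in regression. Lee and Deb (2026) estimate a parametric prior efficiently when the dimension is $o(N^{2/3})$, or $o(N^{3/4})$ after debiasing.

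We solve the nonparametric problem in the proportional regime. Suppose that
$$y_i=Uz_i+g_i\in\mathbb R^p,\qquad i=1,\dots,N,\qquad p/N\to\varphi\in(0,\infty),\tag{1}$$
where both the embedding $U$ and the law $\rho$ of $z_i\in\mathbb R^n$ are unknown. Our contributions are as follows.

- We prove that the model is LAN in $\rho$ and compute its Fisher information. The efficiency bound for a rotation-invariant functional is
$$\mathbb E\,a(x)^2-\frac1{2\varphi}\operatorname{tr}(\Upsilon E_a\Upsilon E_a).$$
The first term is the bound in an explicit $n$-dimensional deconvolution problem, and $\Upsilon,E_a$ are explicit $n\times n$ matrices. The correction is nonpositive: the data are at least as informative as $N$ independent draws from that problem.
- We show that repeated sample splitting attains the bound, locally uniformly in $\rho$. Its pilot estimate of $U$ needs only the optimal limiting overlap. No rate of convergence is required.
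- We compute the difference between the covariance of the spectral estimator and the bound, and prove that it is positive definite.

The usual theory of cross-fitting (Chernozhukov et al., 2018) needs a consistent nuisance estimate, and none exists here. Different splits remain correlated at leading order, as Jiang et al. (2022) found in a causal inference problem. We never compute these correlations. Instead we show that the variance of the averaged estimator, viewed as a function of sample size, obeys a Riccati-type inequality that forces it down to the information bound.

Our noise model is narrower than the block-heteroskedastic model of Chen and Ma, and we do not obtain the exact bound for that model. The pilot that works for every $\rho$ is not claimed to run in polynomial time.

Section 2 sets up the model and the quantities in the bound. Section 3 states the results. The Supplement contains all proofs.

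We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ for matrices, $\preceq$ for the positive semidefinite order, and $\odot$ for the entrywise product. The orthogonal projection onto a subspace $\mathcal W$ is $P_{\mathcal W}$. For a random array, $\|X\|_2^2=\mathbb E\|X\|_{\rm F}^2$. Jacobians are written $(\nabla f)_{jl}=\partial_jf_l$, and $y_{\le k}=(y_1,\dots,y_k)$. The letters $g,g'$ denote independent standard Gaussian vectors.

## 2 Noisy Manifold Model, Shape Functionals, and the Effective Channel

### 2.1 Signal-plus-noise model

Let $\mathcal P$ be the set of centered probability measures on the closed ball of radius $\kappa$ in $\mathbb R^n$. It is compact in the Wasserstein metric $W_2$. It contains every centered distribution on a compact manifold in that ball.

**Assumption 2.1.** In (1), the $z_i$ are i.i.d. from a law in $\mathcal P$, the $g_i$ are independent $\mathcal N(0,I_p)$ vectors, and $U^\top U=I_n$. The numbers $n$ and $\kappa$ are fixed and known.

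Let $\mathbb P_\rho$ be the law of the data when $U$ is Haar distributed. Working under $\mathbb P_\rho$ loses nothing. A worst-case risk over $U$ is at least the risk under $\mathbb P_\rho$. Conversely, after multiplication by an independent Haar matrix, the data have law $\mathbb P_\rho$ for every $U$.

We write $s=1/\varphi$ and $M=\int zz^\top d\rho$. The principal variances $\mathcal D_1\ge\dots\ge\mathcal D_n$ are the eigenvalues of $M$.

### 2.2 Shape functionals

**Definition 2.1.** A *shape functional* $\psi$ is a $C^1$ function of the moments of $\rho$ up to some fixed order, defined on an open set of moment vectors and invariant under $\mathbb O(n)$. Its gradient at $\rho$ is the polynomial $\dot\psi(z)=\sum_\alpha(\partial_\alpha\psi)z^\alpha$.

Examples are the simple principal variances and the profile $\Pi=\mathcal D/\mathbf 1^\top\mathcal D$. The nMSD is the Euclidean distance between $\Pi(\rho_1)$ and $\Pi(\rho_2)$. Higher-order invariants, such as $\iint\langle z,z'\rangle^3d\rho\,d\rho$, are also shape functionals and can separate laws whose nMSD is zero.

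### 2.3 The effective channel

For $0\preceq\Gamma\prec I$, define
$$K(\Gamma)=\mathrm{KL}(\Gamma^{1/2}z+g\,\|\,g),\qquad \Psi_s(\Gamma)=sK(\Gamma)+\tfrac12\{\operatorname{tr}\Gamma+\log\det(I-\Gamma)\}.$$
This is the replica-symmetric potential of Miolane (2017).

**Definition 2.2.** The pair $(\rho,s)$ is *resolved* if $\Psi_s$ has a unique maximizer $\Gamma_s$ and $\Gamma_s\succ0$.

**Proposition 2.1.** Let $M\succ0$. For all but countably many $s$, the maximizer $\Gamma_s$ is unique, and it is nondecreasing in $s$. If $\mathcal D_n>\sqrt\varphi$, every maximizer is positive definite.

Thus the usual supercriticality assumption implies that $(\rho,s)$ is resolved, outside a countable set of aspect ratios. Being resolved does not itself require supercriticality. The next result identifies $\Gamma_s$ as the best attainable overlap with $U$.

**Proposition 2.2 (Optimal pilot).** Let $\rho_p\to\rho$ in $\mathcal P$, with $M(\rho)\succ0$. Let $k/p\to s$, and suppose $\Gamma_s$ is unique. Under $\mathbb P_{\rho_p}$, the following hold.

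1. Every subspace $\mathcal W$ of dimension at most $\sqrt p$, computed from $y_{\le k}$ and independent randomness, satisfies $U^\top P_{\mathcal W}U\preceq\Gamma_s+o_{\mathbb P}(1)$.
2. There is a randomized rule, using no knowledge of $\rho$, that returns an orthonormal $p\times n$ matrix $\widehat W$ and a law $\widehat\rho\in\mathcal P$ with
$$U^\top\widehat W\widehat W^\top U\xrightarrow{\mathbb P}\Gamma_s,\qquad W_2\big(\widehat\rho,(\widehat W^\top U)_\#\rho_p\big)\xrightarrow{\mathbb P}0 .$$

### 2.4 The variance operator

Fix a resolved pair and put $\Gamma=\Gamma_s$ and $\Upsilon=\Gamma^{-1}-I$. Let $\mu_\nu$ be the law of $x=\Gamma^{1/2}z+g$ when $z\sim\nu$, and set $\mu=\mu_\rho$. Under $\rho$, let $f(x)=\mathbb E[z\mid x]$. The I-MMSE identity $\nabla K=\frac12\mathbb Eff^\top$ (see Reeves, 2020) turns stationarity of $\Psi_s$ into
$$\mathbb Eff^\top=\varphi\Upsilon^{-1}.\tag2$$

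The score of $\mu$ under the deformation $z\mapsto(I+tB)z$ is $\sigma_B=\langle B,\mathcal S\rangle$, where
$$\mathcal S(x)=\mathbb E[(\Gamma^{1/2}x-\Gamma z)z^\top\mid x]=\Gamma^{1/2}(xf^\top-\nabla f)-\Gamma ff^\top .$$
Since $\rho$ is centered, $\sigma_B$ is orthogonal to the affine functions in $L^2(\mu)$. For $a\in L^2(\mu)$, set
$$E_a=\mathbb E[a(x)\mathcal S(x)],\qquad B_a=\Upsilon E_a\Upsilon/(2\varphi).$$

Let $\mathbb O_\rho$ be the group of orthogonal maps preserving $\rho$. By uniqueness, its elements commute with $\Gamma$. Let $\mathcal H$ consist of the $\mathbb O_\rho$-invariant $a\in L^2(\mu)$ that are orthogonal to the affine functions and have symmetric $E_a$. The last condition says that $a\perp\sigma_B$ for all antisymmetric $B$. Define $\mathcal V:\mathcal H\to\mathcal H$ by $\mathcal Va=P_{\mathcal H}(a-\sigma_{B_a})$, so that
$$\langle a,\mathcal Va'\rangle=\mathbb E[aa']-\frac1{2\varphi}\operatorname{tr}(\Upsilon E_a\Upsilon E_{a'}).\tag3$$

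Given $\psi$, take the polynomial $\tilde a$ with $\mathbb E[\tilde a(x)\mid z]=\dot\psi(z)$ for all $z\in\mathbb R^n$. Let $a_\psi$ be its residual after projection on the affine functions. Then $E_{a_\psi}=\mathbb E[\nabla\dot\psi(z)z^\top]$, and invariance of $\psi$ gives $a_\psi\in\mathcal H$. We put
$$V_\psi=\langle a_\psi,\mathcal Va_\psi\rangle .$$
For vector-valued $\psi$, $V_\psi$ is the corresponding matrix.

## 3 Main results

### 3.1 Local asymptotic normality

**Theorem 3.1.** Let $(\rho,s)$ be resolved, $N/p\to s$, and $\rho_N\to\rho$ in $\mathcal P$. Then $\mathcal V$ is positive definite with bounded inverse. For $\mathbb O_\rho$-invariant $\nu_1,\dots,\nu_d\in\mathcal P$ and $t\in[0,\infty)^d$, set
$$\rho_{N,t}=\rho_N+N^{-1/2}\sum_jt_j(\nu_j-\rho_N),\qquad b_j=P_{\mathcal H}\Big(\frac{d\mu_{\nu_j}}{d\mu}-1\Big).$$
Under $\mathbb P_{\rho_N}$,
$$\log\frac{d\mathbb P_{\rho_{N,t}}}{d\mathbb P_{\rho_N}}=t^\top\Delta_N-\tfrac12t^\top\mathcal It+o_{\mathbb P}(1),\qquad\Delta_N\xrightarrow{d}\mathcal N(0,\mathcal I),\qquad\mathcal I_{jl}=\langle b_j,\mathcal V^{-1}b_l\rangle .$$

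If $\rho$ has no symmetries, the $\nu_j$ are arbitrary. In general, the invariant directions already determine the bound for every shape functional.

### 3.2 Efficient estimation by repeated sample splitting

For a pilot $\widehat W$ and a fresh observation, $\widehat W^\top y=Az+g$ with $A=\widehat W^\top U$. Hermite polynomials give unbiased estimates of the moments of $Az$, as in Wu and Yang (2020). It remains to estimate $(AA^\top)^{-1}$, because $(AA^\top)^{-1/2}Az$ is a rotation of $z$. For this we combine the Stein identity of non-Gaussian component analysis (Blanchard et al., 2006) with a diagonal-deleted inner product (Chen and Qin, 2010).

> **Algorithm 1: Estimation of a shape functional**
>
> **Input:** the data, multiplied by a Haar matrix; a training fraction $\pi$; a number of splits $L$.
>
> 1. **Pilot.** Apply Proposition 2.2(2) to $\lfloor\pi N\rfloor$ randomly chosen observations. Let $\widehat f$ be the posterior mean function for the prior $\widehat\rho$ in unit Gaussian noise.
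> 2. **Calibration.** On the other $m$ observations, put $x_i=\widehat W^\top y_i$ and $\widehat G_i=y_i\widehat f(x_i)^\top-\widehat W\nabla\widehat f(x_i)$. Compute
> $$\widehat C=\frac1m\sum_i\widehat W^\top\widehat G_i,\qquad\widehat Q=\frac1{m(m-1)}\sum_{i\ne j}\widehat G_i^\top\widehat G_j,\qquad\widehat\Theta=\widehat C^{-\top}\widehat Q\,\widehat C^{-1}.$$
> 3. **Moments.** Estimate $\mathbb E(Az)^\alpha$ by the intercept in the least squares regression of the monic Hermite polynomial $H_\alpha(x_i)$ on $x_i$. Transform these moments by the linear map $\widehat\Theta^{1/2}$ and evaluate $\psi$. Use $0$ if this is undefined.
> 4. **Averaging.** Return the mean $\widehat\psi$ over $L$ independent repetitions of Steps 1–3.

**Theorem 3.2 (Exact efficiency bound).** Let $\psi$ be a vector of shape functionals. There is a sequence $l_N\to\infty$, depending only on $(n,\kappa,\psi)$, such that the following hold whenever $N/p\to s$, $(\rho,s)$ is resolved, and $\rho$ is in the domain of $\psi$.

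1. For every estimator $T_N$, every neighborhood $\mathcal U$ of $\rho$ in that domain, and every bounded continuous loss $\mathcal L\ge0$ with symmetric convex sublevel sets,
$$\liminf_{N}\ \sup_{\rho'\in\mathcal U}\ \sup_U\ \mathbb E\,\mathcal L\big(\sqrt N\{T_N-\psi(\rho')\}\big)\ge\mathbb E\,\mathcal L\big(\mathcal N(0,V_\psi)\big).$$
2. Run Algorithm 1 with $L=l_N^3$ and with $\pi$ drawn uniformly from $(1-2/l_N,\,1-1/l_N)$. For every $\rho_N\to\rho$ and every sequence of embeddings,
$$\sqrt N\{\widehat\psi-\psi(\rho_N)\}\xrightarrow{d}\mathcal N(0,V_\psi).$$
Moreover, $V_\psi$ has a consistent plug-in estimator.

The sequence $l_N$ comes from a compactness argument and is not explicit. Inequality (S11) bounds the loss for fixed $\pi$ and $L$. That bound holds for any pilot with the property in Proposition 2.2(2). In particular, a message passing pilot may be substituted whenever it has that property.

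### 3.3 Dataset similarity and alignability inference

Choose coordinates in which $M$ is diagonal. With white Gaussian noise, the asymptotic covariance of the spectral estimator of $\mathcal D$ in Chen and Ma (2025, Sections S1.3–S1.4) reduces to
$$V^{\rm spec}_{jl}=\operatorname{Cov}(z_j^2,z_l^2)+\mathbf 1_{j=l}\Big\{\frac{2(1+\mathcal D_j)^2}{1-\varphi/\mathcal D_j^2}-2\mathcal D_j^2\Big\}.$$

**Theorem 3.3 (Loss of spectral inference).** Let $(\rho,s)$ be resolved, with $\mathcal D_1>\dots>\mathcal D_n>\sqrt\varphi$. Define
$$\Upsilon^0=\operatorname{diag}\Big(\frac{\varphi(1+\mathcal D_j)}{\mathcal D_j^2-\varphi}\Big),\qquad\Omega_{jl}=\mathbb E[z_j^2z]^\top(M+\Gamma^{-1})^{-1}\mathbb E[z_l^2z].$$
Then
$$(V^{\rm spec}-V_{\mathcal D})_{jl}=2\Big(\frac{\mathcal D_j\mathcal D_l}\varphi-1\Big)(\Upsilon^0-\Upsilon)_{jl}^2+\Omega_{jl}.\tag4$$
The first term defines a positive definite matrix, and $\Omega\succeq0$.

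The term $\Omega$ is the classical gain from knowing that the mean is zero. The first term is a high-dimensional effect. It is present even for symmetric laws, such as those on ellipsoids.

Now take two independent datasets, with $n\ge2$ and latent laws $\rho_{k,N}\to\rho_k$, $k=1,2$. Suppose each limit satisfies the assumptions of Theorem 3.3. Put $N_{\rm eff}=N_1N_2/(N_1+N_2)$ and $\alpha=\lim N_2/(N_1+N_2)$, and let
$$\Sigma_\Delta=\alpha V_{\Pi,1}+(1-\alpha)V_{\Pi,2}.$$
Define $\Sigma^{\rm spec}_\Delta$ in the same way from the spectral covariances.

**Corollary 3.4.** Compute $\widehat\Pi_1,\widehat\Pi_2$ and $\widehat\Sigma_\Delta$ as in Theorem 3.2. If $\sqrt{N_{\rm eff}}\{\Pi(\rho_{1,N})-\Pi(\rho_{2,N})\}\to\delta$, then
$$N_{\rm eff}(\widehat\Pi_1-\widehat\Pi_2)^\top\widehat\Sigma_\Delta^+(\widehat\Pi_1-\widehat\Pi_2)\xrightarrow d\chi^2_{n-1}(\delta^\top\Sigma_\Delta^+\delta).$$
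For every $\delta\ne0$, the noncentrality strictly exceeds the spectral value $\delta^\top(\Sigma_\Delta^{\rm spec})^+\delta$. If instead $\Pi(\rho_1)\neq\Pi(\rho_2)$, the estimated nMSD is asymptotically normal, with strictly smaller variance than its spectral counterpart.

---

# Supplementary Material

## S1 Proof of Section 2.3

**Step 1: Limiting divergences.** Write $D(X)=\mathrm{KL}(X+g\|g)$. The log-likelihood ratio of $X+g$ is convex, and its gradient is the posterior mean of $X$. By the Gibbs inequality, its expectation at $X'+g$ is at most $D(X')$. Hence, for any coupling,
$$|D(X)-D(X')|\le\max(\|X\|_2,\|X'\|_2)\,\|X-X'\|_2.\tag{S1}$$

We use Theorem 2 of Miolane (2017), with one Gaussian factor. Let $\nu$ be a law on $\mathbb R^n$, not necessarily centered, with finite second moments and invertible covariance. Let $Z$ have $k$ i.i.d. rows from $\nu$, and let $\widetilde U\in\mathbb R^{p\times n}$ have i.i.d. $\mathcal N(0,1/p)$ entries. If $k/p\to s$, then
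$$\frac{D(\widetilde UZ^\top)}p\to\sup_{\Gamma\succeq0}\inf_{R\succeq0}\Big\{sK_\nu(\Gamma)+\tfrac12\big[\operatorname{tr}R-\log\det(I+R)-\operatorname{tr}\Gamma R\big]\Big\}.$$
The infimum is attained at $I+R=(I-\Gamma)^{-1}$ if $\Gamma\prec I$, and is $-\infty$ otherwise. So the limit is the maximum of $\Psi_s$ for $\nu$. By (S1) and polar decomposition, we may replace $\widetilde U$ by a Haar frame, and $\nu$ by laws converging to it in $W_2$.

Adjoin an observation $y_0=\sqrt p\,Uv+g_0$. Let $D_k(v)$ be the divergence of $(y_0,y_{\le k})$ from pure noise. Apply the reflection of the sample space $\mathbb R^{k+1}$ that swaps $(1,0,\dots,0)$ and $k^{-1/2}(0,1,\dots,1)$. The latent vectors become $\sqrt k\,\bar z$ and $z_i-\bar z+\sqrt{p/k}\,v$. By (S1), deleting $\bar z$ changes the divergence by $O(\sqrt p)$. Shifting a centered law by $c$ adds $c^\top\Gamma c/2$ to $K(\Gamma)$. Therefore
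$$D_k(v)/p\to F(s,v):=\max_\Gamma\{\Psi_s(\Gamma)+\tfrac12v^\top\Gamma v\}.$$

Let $\omega(v)$ be the largest value of $v^\top\Gamma v$ over the maximizers of $\Psi_s$. Then $2t^{-2}\{F(s,tv)-F(s,0)\}$ is at least $\omega(v)$, and tends to $\omega(v)$ as $t\to0$.

The convex function $F(\cdot,0)$ is differentiable outside a countable set, and also wherever the maximizer is unique. Fix a point $s$ of differentiability. Every maximizer there satisfies $K(\Gamma)=\partial_sF(s,0)$.

**Step 2: Upper bound on overlaps.** The log-likelihood ratios in Step 1 have variance $O(p)$. Indeed, we may fix $U$ by invariance. They are $O(\sqrt p)$-Lipschitz in the noise and have bounded differences in the $z_i$, so the Poincaré and Efron–Stein inequalities apply.

Consider extra data consisting of $y_0$ and $\lfloor\epsilon p\rfloor$ further observations. Let $q$ be any conditional density for the extra data given $y_{\le k}$, relative to the standard Gaussian law. Its ratio to the true conditional density has mean at most one. Thus
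$$\log q\le p\{F(s+\epsilon,v)-F(s,0)\}+o_{\mathbb P}(p).\tag{S2}$$
Take $\epsilon=0$ and let $q$ correspond to $\mathcal N(0,I+pP_{\mathcal W})$. Then $\log q=\frac p2|P_{\mathcal W}Uv|^2+o_{\mathbb P}(p)$. Replacing $v$ by $tv$ and letting $t\to0$ gives
$$|P_{\mathcal W}Uv|^2\le\omega(v)+o_{\mathbb P}(1).\tag{S3}$$

**Step 3: Construction of the pilot.** We use mixture prediction, as in Yang and Barron (1999). Take a $\delta_p$-net of $\mathcal P$ with at most $p$ points, where $\delta_p\to0$. Let $\overline{\mathbb P}$ be the uniform mixture of the corresponding laws $\mathbb P_\nu$. For $k$ observations,
$$\mathrm{KL}(\mathbb P_{\rho_p}\|\overline{\mathbb P})\le r_p:=\log p+k\delta_p^2/2=o(p).$$
Choose $l$ uniformly from the $\lceil\sqrt{pr_p}\rceil$ consecutive integers ending at $k-2\lceil p^{3/4}\rceil$. By the chain rule, the expected divergence between the true and mixture predictive laws of $y_{l+1}$ given $y_{\le l}$ tends to zero.

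Let $I+\overline M$ be the second moment matrix of the mixture predictive law. Let $\mathcal W$ be spanned by the top $\lfloor\sqrt p\rfloor$ eigenvectors of $\overline M$. Since $\overline M\succeq0$ and $\operatorname{tr}\overline M\le\kappa^2$, the restriction of $\overline M$ to $\mathcal W^\perp$ has norm $o(1)$.

Now reveal $y_0=\sqrt p\,tUv+g_0$. The conditional mutual information between $y_0$ and $y_{l+1}$ given $y_{\le l}$ is
$$\{D_{l+1}(tv)-D_l(tv)\}-\{D_{l+1}(0)-D_l(0)\}.$$
Each bracket is an expected predictive divergence, so it is nondecreasing in $l$ by exchangeability and convexity. For every small $\epsilon>0$, the limit superior of the difference is therefore at most
$$\epsilon^{-1}\{F(s+\epsilon,tv)-F(s,tv)-F(s,0)+F(s-\epsilon,0)\}.$$
This tends to zero as $t\to0$ and then $\epsilon\to0$.

All these predictive laws are Gaussian mixtures with means of norm at most $\kappa$. Closeness in total variation thus implies closeness of second moment matrices in operator norm. Hence $\mathbb E[UMU^\top\mid y_0,y_{\le l}]$, compressed to $\mathcal W^\perp$, has vanishing expected norm as $p\to\infty$ and then $t\to0$. As $M\succ0$, the vector $\bar u=\mathbb E[Uv\mid y_0,y_{\le l}]$ satisfies $\mathbb E|P_{\mathcal W^\perp}\bar u|^2\to0$ in the same sense.

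By the I-MMSE identity, $D_l(tv)$ is convex in $t^2$ with derivative $\frac p2\mathbb E|\bar u|^2$. So $\liminf\mathbb E|\bar u|^2\ge\omega(v)$. Jensen's inequality gives $\mathbb E|P_{\mathcal W}Uv|^2\ge\mathbb E|P_{\mathcal W}\bar u|^2$. Combining this with (S3) and polarizing,
$$U^\top P_{\mathcal W}U\xrightarrow{\mathbb P}\overline\Gamma,\qquad v^\top\overline\Gamma v=\omega(v)\ \text{ for all }v.$$

Project $\lceil p^{3/4}\rceil$ unused observations on $\mathcal W$. Their sample covariance estimates $P_{\mathcal W}(I+UMU^\top)P_{\mathcal W}$ consistently in operator norm. Its top $n$ eigenvectors form $\widehat W$, and $U^\top\widehat W\widehat W^\top U\to\overline\Gamma$ in probability. The remaining unused observations, projected on $\widehat W$, are an i.i.d. Gaussian deconvolution sample. Gaussian convolution is continuous and injective on the compact set $\mathcal P$, so a minimum distance estimator $\widehat\rho$ is uniformly consistent.

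**Step 4: Identification.** Apply (S2) with $v=0$. Let $q$ be the uniform mixture, over $A$ in a fine finite net of contractions, of the likelihood ratios for $\widehat W^\top y_i\sim Az+g$. The law of large numbers gives $\epsilon K(\overline\Gamma)\le F(s+\epsilon,0)-F(s,0)$. Thus every maximizer $\Gamma$ satisfies $K(\overline\Gamma)\le K(\Gamma)$, as well as $\Gamma\preceq\overline\Gamma$.

Observing $z$ through two independent channels shows that
$$K(\Gamma+\Gamma')\ge K(\Gamma)+K(\Gamma').$$
Also $K(\Gamma')>0$ for $\Gamma'\ne0$. Hence $\Gamma=\overline\Gamma$. This proves uniqueness and Proposition 2.2. Part 2 at $s$ and part 1 at $s'>s$ give monotonicity.

Finally, suppose a maximizer has a unit null vector $v$, and put $d=v^\top Mv$. Gaussian maximum entropy gives $K(tvv^\top)\ge\frac12\{td-\log(1+td)\}$. By superadditivity,
$$\Psi_s(\Gamma+tvv^\top)-\Psi_s(\Gamma)\ge\tfrac14t^2(sd^2-1)+O(t^3).$$
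This is impossible if $\mathcal D_n>\sqrt\varphi$. ∎

## S2 Technical Details of the Proposed Method

### S2.1 Scores and two density facts

Call a $C^1$ function on $\mathbb R^n$ *tame* if it and its gradient are $O(e^{C|x|})$ for some $C$. For $\nu\in\mathcal P$, Jensen's inequality gives
$$\ell_\nu(w):=\int e^{w^\top z-|z|^2/2}\,d\nu(z)\ge e^{-\kappa^2/2}.$$
Couple $w=z+g$ with $x=\Gamma^{1/2}w+(I-\Gamma)^{1/2}g'$. For tame $h$, put $\bar h(x)=\mathbb E[h(w)\mid x]$ under $\rho$.

Let $\rho_p\to\rho$. Under $\mathbb P_{\rho_p}$, let $h_i$ be $h(U^\top y_i)$ minus its mean, and define
$$S_k(h)=\mathbb E\Big[\sum_{i\le k}h_i\,\Big|\,y_{\le k}\Big].$$
This is a martingale in $k$, and $\mathbb ES_k(h)^2\le k\,\mathbb Eh_1^2$. We use two kinds of $h$.

- For $h_\nu=\ell_\nu/\ell_\rho-1$, we have $\bar h_\nu=d\mu_\nu/d\mu-1$. Let $\mathcal T$ be the span of the $h_\nu$ over $\mathbb O_\rho$-invariant $\nu\in\mathcal P$.
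- For $h_B(w)=\mathbb E[(w-z)^\top Bz\mid w]$, we have $\bar h_B=\sigma_B$. If $B$ is antisymmetric, then $\|S_k(h_B)\|_2=o(\sqrt k)$. Indeed, the same function computed from $\rho_p$ converges to $h_B$ in $L^2$. It has $S_k=0$, because rotating $\rho_p$ leaves $\mathbb P_{\rho_p}$ unchanged.

**Lemma S2.1.** At a resolved pair, both $\{P_{\mathcal H}\bar h:h\in\mathcal T\}$ and $\{a_\psi\}$ are dense in $\mathcal H$.

*Proof.* Suppose $a\in\mathcal H$ is orthogonal to the first set. The invariant function $z\mapsto\mathbb Ea(\Gamma^{1/2}z+g)$ then integrates to zero against every centered law on the ball, so it is linear there. Its Taylor coefficients determine the Hermite coefficients of $a$. Hence $a$ is linear, and so $a=0$.

Invariant polynomials are dense in the invariant part of $L^2(\mu)$, in which $\mathcal H$ is closed with finite codimension. It therefore suffices to realize each polynomial $a\in\mathcal H$ as some $a_\psi$. Let $P(z)=\mathbb E[a(x)\mid z]$. A decreasing chain of compact Lie groups is eventually constant, so the moment vector of $\rho$ of high enough order has stabilizer exactly $\mathbb O_\rho$.

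For a moment vector near its orbit, write the nearest orbit point, in an invariant Euclidean norm, as the moment vector of $O_\#\rho$. Let $\psi$ be the mean of $P(O^\top z)$ computed from the given moments. This is well defined and invariant, and it is smooth by the tubular neighborhood theorem. The derivative through $O$ vanishes at $\rho$ because $E_a$ is symmetric. So $\dot\psi=P$ up to a constant. ∎

We also use a standard consequence of Hoeffding's (1948) decomposition. Let $R_k$ be a Hilbert-valued U-statistic of order $r$ in $k$ i.i.d. observations. Then $\|R_k\|_2^2$ is a nonnegative combination of the sequences $\binom kd^{-1}$, so it is convex and nonincreasing in $k$. Since $R_k$ is the symmetrization of $R_{k-1}$,
$$\|R_{k-1}-R_k\|_2^2=\|R_{k-1}\|_2^2-\|R_k\|_2^2\le\|R_r\|_2^2/(k-r).\tag{S4}$$
This is the stability of bagging; compare Soloff, Barber and Willett (2024). We always apply it conditionally on $U$.

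### S2.2 Linearization

Call $s_0$ *regular* for $\rho$ if $(\rho,s_0)$ is resolved and, for some $C$,
$$\operatorname{tr}(\Gamma_s-\Gamma_{s_0})\le C(s-s_0)\quad\text{at every uniqueness point }s>s_0.$$
Monotone functions are differentiable almost everywhere, and the set of maximizers is upper semicontinuous in $(\rho,s)$. So near a resolved pair, almost every $s_0$ is regular.

For the rest of Section S2, fix a regular $s_0$ and a training size $k_0$ with $k_0/p\to s_0$. The objects $\Gamma,\Upsilon,f,\mathcal H,\mathcal V$ and $\varphi=1/s_0$ refer to $s_0$.

A *draw* $\tau$ consists of an ordered list of $k_0$ distinct indices and the auxiliary randomness of the pilot. Fix $\lceil\log p\rceil$ points of $\mathbb O(n)$ with mesh tending to zero. By polar decomposition, we can choose among them a rotation $O$, depending on $U$ and the pilot, such that $W_\tau=\widehat WO$ satisfies $W_\tau^\top U\to\Gamma^{1/2}$ in probability.

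Put $u=\varphi^{-1}\Upsilon f$. This function and its first two derivatives are bounded. By (2), $\mathbb Ezu^\top=I$ and $\mathbb Euu^\top=\Upsilon/\varphi$. Define
$$G_\tau(y)=y\,u(W_\tau^\top y)^\top-W_\tau\nabla u(W_\tau^\top y),\qquad X_\tau=W_\tau\Gamma^{-1/2}-U.$$
Then $U^\top X_\tau\to0$. By Stein's identity, the mean of $G_\tau$ over a fresh observation is $U\beta_\tau$, with $\beta_\tau$ bounded and $\beta_\tau\to I$ in probability.

A superscript $\circ$ denotes centering over a fresh observation, given $U$ and the training data. For tame $a\in\mathcal H$, write $a_\tau(y)=a(W_\tau^\top y)$ and set
$$\xi(\tau,i,j)=a_\tau^\circ(y_i)+\tfrac12\big\langle\{G_\tau^\circ(y_j)-2X_\tau\}E_a,\ G_\tau^\circ(y_i)\big\rangle .$$
Within $\{1,\dots,k\}$, let $\xi^{[\tau]}$ be the average over distinct $i,j\notin\tau$. Let $\bar\xi_k$ be the average of $\xi^{[\tau]}$ over all draws.

For a vector field $\Phi$ on $\mathbb R^p$, put $\delta\Phi(y)=y^\top\Phi(y)-\operatorname{div}\Phi(y)$. Gaussian integration by parts gives, for a fresh observation and fixed $U$,
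$$\mathbb E(\delta\Phi)^2\le C\|\Phi\|_H^2,\qquad\|\Phi\|_H^2:=\mathbb E\{|\Phi(y)|^2+\|\nabla\Phi(y)\|_{\rm F}^2\}.\tag{S5}$$
For a constant $p\times n$ matrix $D$, we have $\langle D,G_\tau\rangle=\delta\{Du(W_\tau^\top\,\cdot)\}$. Thus the covariance of $G_\tau$ has bounded operator norm and trace $O(p)$.

**Lemma S2.2.** Let $k/p\to s\in(s_0,s_0+1]$.

1. If $a=a_\psi$, the estimate from one split equals $\psi(\rho_p)+\xi^{[\tau]}+o_{\mathbb P}(p^{-1/2})$.
2. $\limsup p\,\|\xi^{[\tau]}\|_2^2\le C\,\mathbb Ea^2/(s-s_0)^2$.
3. $\|\bar\xi_k-\mathbb E[\bar\xi_k\mid y_{\le k}]\|_2=o(p^{-1/2})$.
4. $\mathbb E[\bar\xi_kS_k(h)]\to\langle a,\bar h\rangle$ for every tame $h$.

*Proof.* With $m=k-k_0$, the linear part of $\xi^{[\tau]}$ has variance $O(1/m)$ and the degenerate part has variance $O(p/m^2)$. Since $\|E_a\|_{\rm F}^2\le C\,\mathbb Ea^2$, this gives part 2.

The estimator is unchanged by rotating the pilot's coordinates or multiplying $\widehat f$ by an invertible matrix. So assume that $\widehat W=W_\tau$, and that $(\widehat f,\nabla\widehat f)\to(u,\nabla u)$ boundedly and locally uniformly, in probability. Let $A=W_\tau^\top U$ and $\beta=\mathbb E[z\widehat f^\top]$. The conditional means of $\widehat C$ and $\widehat Q$ are $A\beta$ and $\beta^\top\beta$. At these values, $\widehat\Theta$ equals $(AA^\top)^{-1}$. With the exact moments of $Az$, the output is then exactly $\psi(\rho_p)$.

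All fluctuations are $O_{\mathbb P}(p^{-1/2})$. By the delta method, the moment errors contribute the average of $a_\tau^\circ(y_i)$. By invariance of $\psi$, the errors $dC,dQ$ contribute
$$\tfrac12\langle E_a,A^\top\widehat\Theta A-I\rangle=\tfrac12\langle E_a,\ dQ-2\Gamma^{-1/2}dC\rangle+o_{\mathbb P}(p^{-1/2}).$$
By (S5), replacing $\widehat f$ by $u$ in these centered terms costs $o_{\mathbb P}(p^{-1/2})$. Expanding $dQ$ then gives part 1.

The kernel $G_\tau^\circ(y_j)^\top G_\tau^\circ(y_i)$ has $L^4$ norm $O(\sqrt p)$. Burkholder's inequality, applied twice, shows that $\sqrt p\,\xi^{[\tau]}$ is bounded in $L^4$. For $a=a_\psi$, truncate the estimation error in part 1 at a slowly diverging multiple of $p^{-1/2}$. The result is a function of the data and $\tau$, within $o(p^{-1/2})$ of $\xi^{[\tau]}$ in $L^2$. Averaging over $\tau$ proves part 3 for $a_\psi$. Part 2 and Lemma S2.1 extend it to all tame $a$.

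By part 3, in part 4 we may replace $S_k(h)$ by $\sum_lh_l$. Since $\xi(\tau,i,j)$ is centered in $y_i$, only $l=i$ contributes, and the term containing $y_j$ has mean zero. Integration by parts shows that the term containing $X_\tau$ is $O(\mathbb E\|U^\top X_\tau\|_{\rm F})=o(1)$. The remaining term tends to $\langle a,\bar h\rangle$. ∎

### S2.3 The contribution of one observation

Call a tame pair $(a,h)$ *matched* if $a\in\mathcal H$ and $\bar h=a-\sigma_{B_a}$. Let $\xi_k$ be the average of $\xi(\tau,k,j)$ over $\tau$ and $j\notin\tau$ within $\{1,\dots,k-1\}$.

**Lemma S2.3.** For a matched pair there is a constant $C$ such that, whenever $k/p\to s_0+\epsilon$ with $0<\epsilon\le1$,
$$\eta_k^2:=\big\|\mathbb E[\xi_k-h_k\mid y_{\le k}]\big\|_2^2\le C\epsilon+o(1).$$

*Proof.* Write $\lesssim\epsilon$ for a bound of this form, and $\operatorname{avg}$ for the average over $(\tau,j)$. Let $W,X,G$ come from one further independent draw within $\{1,\dots,k-1\}$. By Proposition 2.2(1) and regularity, every subspace allowed there satisfies
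$$\mathbb E\|P_{\mathcal W}U\|_{\rm F}^2-\operatorname{tr}\Gamma\lesssim\epsilon.\tag{S6}$$

**Step 1: Nearly optimal estimates of $U$ agree.** Put $\overline G=U+\operatorname{avg}G_\tau^\circ(y_j)$. We claim that
$$\mathbb E\operatorname{avg}\|W_\tau-W\|_{\rm F}^2\lesssim\epsilon,\qquad\|\overline G-W\Gamma^{-1/2}\|_2^2\lesssim\epsilon.\tag{S7}$$

Write $\overline G-U=(k-1)^{-1}\sum_j\Xi_j$, where $\Xi_j$ averages $G_\tau^\circ(y_j)$ over draws omitting $j$. For $j=1,2$, let $\Xi_j'$ use only the draws omitting both $1$ and $2$. Conditional centering gives the usual leave-two-out identity
$$\mathbb E\,\Xi_1^\top\Xi_2=\mathbb E(\Xi_1-\Xi_1')^\top(\Xi_2-\Xi_2').$$
Here $\Xi_j-\Xi_j'=y_j\alpha_j^\top+r_j$, where $\alpha_j,r_j$ are increments of bounded U-statistics given $(U,y_j)$. By (S4), they have mean square $O(1/p)$. Outside an event of superpolynomially small probability, $|y_1^\top y_2|+|y_1|+|y_2|\le p^{2/3}$. So $\mathbb E\,\Xi_1^\top\Xi_2\to0$.

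By Jensen's inequality,
$$(k-1)^{-1}\mathbb E\,\Xi_1^\top\Xi_1\preceq(p/k)\,\mathbb Euu^\top+o(1)\preceq\Upsilon+o(1).$$
Also $U^\top(\overline G-U)\to0$ in $L^2$, by the law of large numbers within each split. Hence $\mathbb E\,\overline G^\top\overline G\preceq\Gamma^{-1}+o(1)$.

Take $\lceil p^{1/4}\rceil$ independent draws. Let $\mathcal W$ be spanned by $W$, by their frames, and by their held-out means of $G_\tau$, computed for every rotation in the net. This subspace is computed without $U$ and has dimension $O(p^{1/4}\log p)$. The held-out means are bounded in $L^2$, so their Monte Carlo average approximates $\overline G$ in $L^2$. Thus $\|P_{\mathcal W^\perp}\overline G\|_2\to0$.

Let $D$ be $\overline G$, or $W\Gamma^{-1/2}$, or $W_\tau\Gamma^{-1/2}$ for the first of these draws. In each case $\mathbb ED^\top D\preceq\Gamma^{-1}+o(1)$ and $\mathbb ED^\top P_{\mathcal W}U\to I$. Therefore
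$$\|D\Gamma-P_{\mathcal W}U\|_2^2\le\operatorname{tr}\Gamma-2\operatorname{tr}\Gamma+\mathbb E\|P_{\mathcal W}U\|_{\rm F}^2+o(1)\lesssim\epsilon .$$
The triangle inequality proves (S7).

**Step 2: Reduction to one frame.** Write $y=y_k$. Up to centering in $y$,
$$\xi_k=\operatorname{avg}a(W_\tau^\top y)+\tfrac12\delta\Phi(y),\qquad\Phi=\operatorname{avg}\{G_\tau^\circ(y_j)-2X_\tau\}E_a\,u(W_\tau^\top\,\cdot).$$
On frames, $W\mapsto a(W^\top\cdot)$ is Lipschitz into $L^2$, and $W\mapsto u(W^\top\cdot)$ is Lipschitz in the norm $\|\cdot\|_H$. The constants do not depend on $p$.

Replacing the last factor of $\Phi$ by $u(W^\top\cdot)$ changes $\Phi$ by $(k-1)^{-1}\sum_jy_j\gamma_j+r$. Here the $\gamma_j$ are scalar functions, and
$$(k-1)^{-1}\sum_j\|\gamma_j\|_H^2+\|r\|_H^2\le C\operatorname{avg}\|W_\tau-W\|_{\rm F}^2.$$
The matrix $[y_1,\dots,y_{k-1}]$ has operator norm $O(\sqrt k)$ outside an exponentially rare event. So the change has expected squared $H$-norm $\lesssim\epsilon$.

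The coefficient that remains is $\overline G-U-2\operatorname{avg}X_\tau$. By (S7), it is within mean square $\lesssim\epsilon$ of $X-2X=-X$. By (S5), $\xi_k$ is therefore within mean square $\lesssim\epsilon$ of the centered version of
$$\xi^*=a(W^\top y)-\tfrac12\langle E_a,X^\top G(y)\rangle .$$

**Step 3: Conditioning on the projected observation.** Suppose first that $W^\top U=\Gamma^{1/2}$ and $\rho_p=\rho$. Then $(U^\top y,W^\top y)$ has the law of $(w,x)$, and $\mathbb E[w\mid x]=\Gamma^{1/2}x+(I-\Gamma)f$. Hence
$$\mathbb E[X^\top y\mid x]=\Upsilon(\Gamma^{1/2}x-\Gamma f),\qquad X^\top W=\Upsilon\Gamma^{1/2},\qquad\mathbb E[X^\top G\mid x]=\Upsilon\mathcal S\Upsilon/\varphi .$$
So $\mathbb E[\xi^*\mid x]=a-\sigma_{B_a}=\bar h$. In general, continuity in $(W^\top U,\rho_p)$ shows that the conditional mean of $\xi^*-h(U^\top y)$ given $(U,W,W^\top y)$ tends to zero in $L^2$.

Subtract this conditional mean and call the result $\Lambda_U(y)$. Set $\Lambda_U=0$ unless $\|W^\top U\|_{\rm op}\le1-c$, where $c>0$ is small enough that this event has probability tending to one.

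**Step 4: Integrating out $U$.** Condition on $y_{\le k-1}$ and on the draw defining $W$, so that the span of $W$ is known. Let $\mathbf E$ denote the posterior mean over $U$, and let $\ell_U(y)=\ell_{\rho_p}(U^\top y)$. Relative to the standard Gaussian law $\phi$, the predictive density of $y$ is $\mathbf E\ell_U\ge e^{-\kappa^2/2}$. So the conditional mean of $\Lambda_U$ given $y$ has second moment at most
$$e^{\kappa^2/2}\,\|\mathbf E\,\Lambda_U\ell_U\|^2_{L^2(\phi)}.$$

Let $\mathsf P_U$ be the projection in $L^2(\phi)$ onto the functions of $(W^\top y,U^\top y)$ that have mean zero given $W^\top y$. Set $\mathsf P_U=0$ off the event in Step 3. The function $\Lambda_U\ell_U$ lies in its range and has bounded norm. By duality and Cauchy–Schwarz, the last display is at most $C\|\mathbf E\,\mathsf P_U\|_{\rm op}$.

Let $U'=(I-WW^\top)U$, and let $P'$ be the projection on its columns. On the event in Step 3, $P'\preceq CU'U'^\top$. On the $d$th Hermite chaos of $(I-WW^\top)y$, the operator $\mathsf P_U$ acts as $P'^{\otimes d}\preceq P'\otimes I$ if $d\ge1$, and as zero if $d=0$. Therefore
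$$\|\mathbf E\,\mathsf P_U\|_{\rm op}\le C\|\mathbf E\,U'U'^\top\|_{\rm op}.$$
The top eigenvector $v$ of the last matrix is computed without $U$ and is orthogonal to $W$. Applying (S6) to the span of $(W,v)$ gives $\mathbb E|U^\top v|^2\lesssim\epsilon$. This quantity is the expected operator norm. Removing the conditioning on the extra draw can only reduce the $L^2$ norm. ∎

### S2.4 A Riccati inequality for the variance

**Proposition S2.4.** Let $(a,h)$ be matched, $V=\langle a,\mathcal Va\rangle$, and $k/p\to s$. Then
$$\limsup p\,\|\bar\xi_k\|_2^2\le V/s_0\qquad\text{if }s>s_0,\tag{S8}$$
$$\limsup\|S_k(h)\|_2^2/p\le s_0V\qquad\text{if }s<s_0.\tag{S9}$$

*Proof.* Fix $\epsilon,\delta\in(0,1)$. Let $m=\lfloor\epsilon_0p\rfloor$, where $\epsilon_0<\epsilon/2$ is chosen below. For $k\ge k_0+m$, let $R_k$ be the U-statistic with kernel $\mathbb E[\bar\xi_{k_0+m}\mid y_{\le k_0+m}]$. By Lemma S2.2(3), $\|R_k-\bar\xi_k\|_2=o(p^{-1/2})$ uniformly in $k$. Write $S_k=S_k(h)$, and put
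$$T_k=R_k-S_k/k,\qquad t_k=p\|T_k\|_2^2,\qquad v_k=p\|R_k\|_2^2,\qquad\iota_k=\|S_k\|_2^2/p .$$

The statistic $T_k$ is a symmetric function of $y_{\le k}$. By exchangeability,
$$t_k=p\,\mathbb E\Big[T_k\Big(\bar\xi_k-\frac1k\sum_{i\le k}h_i\Big)\Big]+o(1)=p\,\mathbb E[T_k(\xi_k-h_k)]+o(1).$$
Since $\xi_k-h_k$ is centered given $(U,y_{\le k-1})$, we may subtract $R_{k-1}-S_{k-1}/k$ from $T_k$ in the last expectation. Now condition on $y_{\le k}$, and use Cauchy–Schwarz, (S4) and Lemma S2.3. Uniformly over $k_0+2m<k\le k_0+\epsilon p$, for large $p$,
$$t_k\le C\big\{(k-k_0)(v_{k-1}-v_k+\iota_k-\iota_{k-1})\big\}^{1/2}+o(1).\tag{S10}$$
The constant $C$ does not depend on $\epsilon_0$.

Suppose that $t_k\ge\delta$ throughout this range. Since $\iota_k\le C$ and $v_k\le2t_k+C$, we have $1+v_k\le C_\delta t_k$. By (S4), $v_{k-1}-v_k\le v_{k_0+m}/m\to0$, so $1+v_{k-1}\le2(1+v_k)$. Thus (S10) gives
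$$\frac1{k-k_0}\le C_\delta\Big\{\frac1{1+v_k}-\frac1{1+v_{k-1}}+\iota_k-\iota_{k-1}\Big\}.$$
The right side telescopes to a quantity bounded independently of $\epsilon_0$. The left side sums to $\log(\epsilon/2\epsilon_0)+o(1)$. For small $\epsilon_0$ this is a contradiction.

So for each large $p$, some $k$ in the range has $t_k<\delta$. At this $k$, the variables $\sqrt p\,\bar\xi_k$ and $\sqrt p\,S_k/k$ are within $\sqrt\delta+o(1)$ in $L^2$. By Lemma S2.2(4), their inner product is $Vp/k+o(1)$. Both squared norms therefore equal $V/s_0+O(\epsilon+\sqrt\delta)+o(1)$.

Finally, $\|\bar\xi_k\|_2$ is nonincreasing in $k$ and $\|S_k\|_2$ is nondecreasing. Letting $\epsilon,\delta\to0$ proves both claims. ∎

## S3 Proof of Section 3.1

**Step 1: Invertibility.** Work first at a regular $s_0$. Suppose $\mathcal Va=P_{\mathcal H}\bar h$ with $h\in\mathcal T$. The function $a-\sigma_{B_a}-\bar h$ is invariant, and it is orthogonal to $\mathcal H$ and to the affine functions. So it equals $\sigma_B$ for an antisymmetric $B$. Thus $a$ is tame and $(a,h+h_B)$ is matched. Since $S_k(h_B)$ is negligible, (S8) and (S9) hold for $a$ and $h$.

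If $\mathcal Va=0$, take $h=0$. Then (S8) and Lemma S2.2(4) show that $a\perp\bar h'$ for all $h'\in\mathcal T$, so $a=0$. As $\mathcal V$ is a finite-rank perturbation of the identity, it is invertible.

The solutions $a$ above are therefore dense in $\mathcal H$. By Lemma S2.2(2), **(S8) holds for every tame $a\in\mathcal H$**. Applying Cauchy–Schwarz in Lemma S2.2(4) and letting $s\downarrow s_0$ gives
$$\langle a_\psi,\bar h\rangle^2\le V_\psi\,\mathbb Eh(w)^2\qquad(h\in\mathcal T).$$
The number $\langle a_\psi,\bar h_\nu\rangle=\int\dot\psi\,d(\nu-\rho)$ does not depend on $s_0$. So the inequality passes to any resolved $s$ along regular $s_0\to s$. By Lemma S2.1, it extends to all of $\mathcal H$ and gives $\langle a,\mathcal Va\rangle>0$ for $a\ne0$. Hence $\mathcal V$ is positive definite and invertible at $s$.

For $h\in\mathcal T$, define $\mathcal I_s(h)=\langle P_{\mathcal H}\bar h,\mathcal V^{-1}P_{\mathcal H}\bar h\rangle$. It is computed from $\Upsilon$, $\varphi$ and finitely many inner products among $\bar h$ and the $\sigma_B$. These are continuous in $\Gamma$. The kernel of $B\mapsto\sigma_B$ does not depend on $\Gamma\succ0$, because Gaussian convolution is injective. So $\mathcal I_s(h)$ is continuous on the resolved values of $s$.

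**Step 2: Approximation of the score.** Take regular $s_0<s<s_1$, and let $a=\mathcal V^{-1}P_{\mathcal H}\bar h$ at $s_0$. Use (S8) at $s_0$, (S9) at $s_1$, and Lemma S2.2(4). Along any sequence of latent laws converging to $\rho$,
$$\limsup\Big\|\sqrt N\,\bar\xi_N-\frac{S_N(h)}{\sqrt N}\Big\|_2^2\le\frac s{s_0}\mathcal I_{s_0}(h)-2\mathcal I_{s_0}(h)+\frac{s_1}s\mathcal I_{s_1}(h).$$
The right side tends to zero as $s_0,s_1\to s$.

**Step 3: Integration along the path.** Let $h=\sum_jt_jh_{\nu_j}$. For $\theta\in[0,1]$, a superscript $\theta$ marks quantities computed under $\rho_{N,\theta t}$, and $L_\theta$ is the likelihood of the data. The observed score is the conditional mean of the score given $U$. Hence
$$\partial_\theta\log L_\theta=S_N^\theta(h)/\sqrt N+o_{L^2}(1),$$
and this is bounded in $L^2$ uniformly in $\theta$.

The variables $\bar\xi_N^\theta$ differ only through their centering constants. The centering of $a_\tau$ moves by $\theta N^{-1/2}\{\langle a,\bar h\rangle+o_{L^2}(1)\}$. The centering of $G_\tau$ moves by $Ue_\tau$, with $e_\tau=O(N^{-1/2})$. This second change contributes $o(N^{-1/2})$, because $U^\top X_\tau$ and the held-out mean of $U^\top G_\tau^\circ$ tend to zero. Thus
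$$\sqrt N(\bar\xi_N^0-\bar\xi_N^\theta)\to\theta\,\mathcal I_{s_0}(h)\quad\text{in }L^1\text{ under }\rho_N .$$

Given $U$, the one-observation laws at $0$ and $\theta$ have $\chi^2$-divergence $O(1/N)$ in both directions. The joint laws of $(U,y_{\le N})$ therefore have bounded $\chi^2$-divergences. In particular, an $L^2$ bound at $\theta$ gives an $L^1$ bound at $0$. Apply Step 2 at $0$ and at $\theta$, and let $s_0,s_1\to s$. We obtain
$$\mathbb E\big|\partial_\theta\log L_\theta-S_N^0(h)/\sqrt N+\theta\,\mathcal I_s(h)\big|\to0 .$$
Integrating over $\theta$, by dominated convergence, gives the expansion with $\Delta_{N,j}=S^0_N(h_{\nu_j})/\sqrt N$.

The vectors $\Delta_N$ are tight and the likelihood ratios are bounded in $L^2$. So every weak limit $\Delta$ satisfies $\mathbb Ee^{t^\top\Delta}=e^{t^\top\mathcal It/2}$ on $[0,\infty)^d$. This identifies its law as $\mathcal N(0,\mathcal I)$. ∎

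## S4 Proof of Section 3.2

**Step 1: Lower bound.** Apply Theorem 3.1 with $\rho_N=\rho$. Then
$$\sqrt N\{\psi(\rho_{N,t})-\psi(\rho)\}\to\sum_jt_j\langle a_\psi,b_j\rangle .$$
The orthant contains a translate of every finite subset of $\mathbb R^d$, and the limiting Gaussian shift problem is translation equivariant. So the Hájek–Le Cam minimax theorem applies (van der Vaart and Wellner, 1996, Theorem 3.11.5). It bounds the risk below by that of a centered Gaussian vector.

The covariance of this vector is the Gram matrix of the projections of $\mathcal Va_\psi$ on $\operatorname{span}(b_j)$, in the inner product $\langle\cdot,\mathcal V^{-1}\cdot\rangle$. By Lemma S2.1, it can be made arbitrarily close to $V_\psi$. This proves part 1.

**Step 2: Fixed tuning parameters.** We treat scalar $\psi$. The $L^2$ approximation below applies to each coordinate of a vector, and the approximating scores are jointly normal.

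Let $\rho_N\to\rho'$ and $N/p\to s'$. Suppose that $s_0=\pi s'$ and some $s_1>s'$ are regular for $\rho'$ and close to $s'$. Write $V_0,V_1$ for $V_\psi$ at $(\rho',s_0)$ and $(\rho',s_1)$, and let $k_1=\lfloor s_1p\rfloor$.

By Lemma S2.1, choose $h\in\mathcal T$ so that $\langle a_\psi,\bar h\rangle$ and $\mathcal I_{s_1}(h)$ are both arbitrarily close to $V_1$. By (S9) and continuity, $\limsup\|S_{k_1}(h)\|_2^2/k_1\le\mathcal I_{s_1}(h)$. By Lemma S2.2(3)–(4) and the martingale property, $\mathbb E[\bar\xi_NS_{k_1}(h)]\to\langle a_\psi,\bar h\rangle$. With (S8) for $a_\psi$, this gives
$$\limsup N\Big\|\bar\xi_N-\frac{S_{k_1}(h)}{k_1}\Big\|_2^2\le s'\Big\{\frac{V_0}{s_0}-\frac{2\langle a_\psi,\bar h\rangle-\mathcal I_{s_1}(h)}{s_1}\Big\}.$$

The score is asymptotically normal by Theorem 3.1. Lemma S2.2(1)–(2) controls the linearization error and the error from using only $L$ splits. Hence every limit law $\Lambda$ of $\sqrt N\{\widehat\psi-\psi(\rho_N)\}$ satisfies
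$$W_2^2\Big(\Lambda,\ \mathcal N\big(0,\tfrac{s'}{s_1}V_1\big)\Big)\le2s'\Big(\frac{V_0}{s_0}-\frac{V_1}{s_1}\Big)+\frac C{L(1-\pi)^2}.\tag{S11}$$

**Step 3: A single estimator.** Let $\Lambda_l(\rho',N,p)$ be the law of the normalized error when $L=l^3$ and $\pi$ is uniform on $(1-2/l,1-1/l)$. Define it arbitrarily outside the domain of $\psi$.

Suppose $(\rho',s')$ is near a resolved pair $(\rho,s)$ and $l$ is large. Then $\pi s'$ is almost surely regular for $\rho'$, and we can take a regular $s_1$ near $s'$. By upper semicontinuity of the maximizers, $V_0$ and $V_1$ are near $V_\psi(\rho,s)$, and $C$ in (S11) stays bounded. So, as $(\rho',s')\to(\rho,s)$ and $l\to\infty$, all limit laws of $\Lambda_l$ at $(\rho',s')$ approach $\mathcal N(0,V_\psi)$.

After compactifying the ranges of $N/p$ and of the error, the triples $(\rho',N/p,\Lambda_l)$ lie in a compact metric space. For each $l$ there is thus an $N_l$ such that every triple with $N\ge N_l$ is within $1/l$ of a limit point of such triples. Take $N_l$ strictly increasing, and set $l_N=\max\{l:N_l\le N\}$. This choice does not depend on $(\rho,s)$, and it gives the convergence in part 2.

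Finally, $V_\psi$ is a continuous function of $\varphi$, $\Gamma$ and finitely many moments of $\rho$. It is invariant under joint rotation of $\Gamma$ and $\rho$. One split with $m=\lceil N^{3/4}\rceil$ estimates $\Gamma^{-1}$ by $\widehat\Theta$, and the moments in the same coordinates. These estimates are consistent because $m^{-1}+p/m^2\to0$. ∎

## S5 Proof of Section 3.3

**Theorem 3.3.** Put $\tilde x=\Gamma^{-1/2}x$. It equals $z$ plus independent $\mathcal N(0,I+\Upsilon)$ noise. For $\psi=\mathcal D_j$, the function $a_\psi$ is the residual of $\tilde x_j^2$ after affine regression, and $E_{a_\psi}=2\mathcal D_je_je_j^\top$. By (3),
$$(V_{\mathcal D})_{jl}=\operatorname{Cov}(z_j^2,z_l^2)-\Omega_{jl}+\mathbf 1_{j=l}\{2+4\mathcal D_j+4(1+\mathcal D_j)\Upsilon_{jj}\}-2\Big(\frac{\mathcal D_j\mathcal D_l}\varphi-1\Big)\Upsilon_{jl}^2 .$$
For $j\ne l$, this is (4). For $j=l$, the last two terms form a concave quadratic in $\Upsilon_{jj}$. Its maximum is at $\Upsilon^0_{jj}$, and its maximal value is the braced term in $V^{\rm spec}_{jj}$. Completing the square gives (4).

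The best linear predictor of $z$ from $x$ has covariance $M(M+I+\Upsilon)^{-1}M$. Every nonzero linear form in that predictor is unbounded, whereas $f$ is bounded. So the difference between $f$ and the predictor has positive definite covariance. By (2),
$$\varphi\Upsilon^{-1}\succ M(M+I+\Upsilon)^{-1}M,\qquad\text{equivalently}\qquad Z:=M+I+\Upsilon-M\Upsilon M/\varphi\succ0 .$$
The expression defining $Z$ vanishes at $\Upsilon^0$. So $D=\Upsilon^0-\Upsilon$ solves $MDM/\varphi-D=Z$. Since $\mathcal D_n^2>\varphi$,
$$D=\sum_{k\ge1}\varphi^kM^{-k}ZM^{-k}\succ0 .$$
The first term in (4) is $2Z\odot D$, which is positive definite by the Schur product theorem. ∎

**Corollary 3.4.** The functions $a_{\mathcal D_j}$ are linearly independent, so $V_{\mathcal D}\succ0$ by Theorem 3.1. The Jacobian of $\mathcal D\mapsto\Pi$ has range $\mathbf 1^\perp$. On that space, Theorem 3.3 gives $0\prec\Sigma_\Delta\prec\Sigma_\Delta^{\rm spec}$. The plug-in $\widehat\Sigma_\Delta$ annihilates $\mathbf 1$ exactly, so its pseudoinverse is consistent. The claims now follow from Theorem 3.2, independence of the two datasets, and the delta method. ∎
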